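\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Sat}{\mathcal{S}}
\DeclareMathOperator{\conv}{conv}

\title{A Throughput Barrier for Quickswap and Other Finite-State Threshold Policies for Nonpreemptive Multiserver Jobs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A multiserver job holds several servers at once and usually cannot be preempted.
The Quickswap policies of Chen et al.\ schedule such jobs without knowing arrival rates or comparing long queues.
They are throughput-optimal when each job needs one server or all $k$ servers.
We ask how far this guarantee can be extended, assuming Poisson arrivals and exponential job sizes.

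We consider every nonpreemptive policy that has finite memory, sees queue lengths only up to a fixed threshold, and is not given the arrival rates.
Randomization and exponential timers are allowed.
We prove that no such policy is throughput-optimal if two of the server needs form a \emph{kink}, an explicit geometric condition.
Needs $2$ and $3$ on $10$ servers are an example.
For two job classes the condition is exact: without a kink, a two-phase Quickswap policy is throughput-optimal.
For any number of classes, we also construct a Quickswap policy that attains the stability region near a prescribed boundary point, provided that the point is interior to a facet with a positive normal.

Finally, we study Adaptive Quickswap, the variant that performed best in Chen et al.'s multiclass simulations.
For every $k\ge16$ we give a four-class workload, with widely separated job sizes, on which it is unstable at load below $3(\ln k)/k$.
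This is tight up to the logarithmic factor.
For $k=2048$ the load is below $1\%$.
\end{abstract}

\maketitle

\section{Introduction}

Many jobs in a compute cluster reserve several servers and keep them until they finish.
A scheduler for these \emph{multiserver jobs} can lose capacity in two ways.
It may run a set of jobs that packs badly.
It may also change that set too often, since servers stand idle while room is collected for a large job.
A policy is \emph{throughput-optimal} if it avoids both losses well enough to stabilize every workload that can be stabilized.

Chen et al.~\cite{quickswap} proposed a simple way to avoid them, called Quickswap.
The scheduler keeps serving the same jobs until their queue is nearly empty, and then drains the servers and moves on.
It needs neither the arrival rates nor the length of a long queue.
\emph{This paper proves that, for many sets of server needs, no finite-memory policy with so little information is throughput-optimal.}

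\subsection{Prior Approaches}

\noindent\textbf{Queue-length policies}, such as nonpreemptive versions of MaxWeight~\cite{maguluri} and Randomized Timers~\cite{psychas}, are throughput-optimal for arbitrary server needs.
Their decisions depend on queue lengths however large these become.

\noindent\textbf{Markovian Service Rate (MSR) policies}~\cite{msr} ignore the queues and follow a finite Markov chain.
Every stabilizable workload is stabilized by some MSR policy, but that policy is computed from the arrival rates.

\noindent\textbf{Quickswap policies}~\cite{quickswap} use neither kind of information.
Most Servers First with Quickswap (MSFQ) is throughput-optimal when the needs are $1$ and $k$.
For Static Quickswap, which serves one class at a time, \cite{quickswap} sketches the same result when every need divides $k$.
Adaptive Quickswap mixes classes in order to handle other needs.
It does better in simulation, but its stability was left open.

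\subsection{A New Obstacle: Kinks in the Stability Region}

One might hope to cover all server needs by adding phases, thresholds or randomness to Quickswap.
To see why this fails, take $10$ servers, light jobs that need $2$, and heavy jobs that need $3$.
Write a schedule as (light, heavy).
The useful schedules are $(5,0)$, $(2,2)$ and $(0,3)$, and the boundary of the stability region bends at $(2,2)$.
Workloads on one side of the bend must alternate between the first two schedules, and workloads on the other side between the last two.

Suppose that the light queue has run out and the heavy queue is very long.
On one side of the bend, the policy must at some point commit to $(0,3)$.
On the other side it must not.
With finite memory, the commitment is triggered by a bounded sequence of events, which occurs with probability bounded away from zero on both sides.
Once committed, the policy sees only two long queues, and it cannot use the heavy queue as a clock until that queue runs out.
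A mistake therefore wastes capacity in proportion to the backlog, and longer cycles do not dilute the loss.

The proof must also exclude policies that estimate rates while both queues are long, or that remember the outcome of earlier cycles.
We do so by classifying every behavior that a policy can settle into when both queues are long.

\subsection{Contributions}

All results assume Poisson arrivals and exponential job sizes.
\begin{itemize}
\item In Sections~\ref{sec:modes}--\ref{sec:alarm}, we prove that no finite-state threshold policy is throughput-optimal when two classes form a kink. The policy may know the service rates, and its memory and threshold may be arbitrarily large.
\item In Section~\ref{sec:positive}, we show that a kink is the only obstacle for two classes. We also show that a new policy, \emph{Recency Quickswap}, attains the stability region locally for any number of classes. It must be given a nearby boundary point, interior to a facet with a positive normal.
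\item In Section~\ref{sec:adaptive}, we show that the load up to which Adaptive Quickswap is always stable lies between $1/k$ and $3(\ln k)/k$, for $k\ge16$. We also show that it can fail to be throughput-optimal when all needs divide $k$.
\end{itemize}

\section{Related Work}

\subsection{Nonpreemptive Multiserver Job Scheduling}

The closest work is \cite{quickswap}, whose model we use.
It observes that Static Quickswap can lose capacity when a need does not divide $k$.
That loss comes from how one policy packs jobs, and it leaves open whether another threshold policy could avoid it.
The results of \cite{maguluri,psychas,msr} show that nonpreemption alone costs no capacity.
Wang and Grosof~\cite{halfbatch} find the optimal trade-off between response time and throughput in a one-or-all system with unlimited small jobs.
Their optimal policies are again threshold policies.
We know of no earlier impossibility result for threshold policies in the multiserver job model.

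\subsection{Scheduling with Limited Information}

Mohan, Gopalan and Kumar~\cite{mohan} give throughput-optimal policies that see only which queues are empty, for certain conflict graphs in which switching is free.
Xu and Zhong~\cite{xu} study how memory affects capacity when queues are observed through a noisy channel.
Gamarnik, Tsitsiklis and Zubeldia~\cite{gamarnik} prove that a dispatcher with too little memory and too few messages cannot be maximally stable.
Our barrier holds for every finite amount of memory, and it arises from the cost of switching (Remark~\ref{rem:preempt}).
The principle that a finite-memory test keeps a positive error probability is due to Hellman and Cover~\cite{hellman}.

\subsection{Polling and Recency}

Exhaustive single-server polling policies have used the time since each queue was last served to choose the next queue~\cite{mac}.
Recency Quickswap keeps only an ordering of the classes, updated by the move-to-front rule of list maintenance~\cite{sleator}.
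Lemma~\ref{lem:table} is a form of a known property of minimally semipositive matrices~\cite{semipositive}.

\section{Model}

\subsection{Multiserver Jobs}

There are $k$ servers and $d$ job classes, with server needs $m_1<\dots<m_d\le k$.
Class-$i$ jobs arrive as a Poisson process of rate $\lambda_i\ge0$ and have independent $\exp(\mu_i)$ sizes.
A job that has started holds its servers until it completes.
Let $n_i$ be the number of class-$i$ jobs present and $u_i\le n_i$ the number in service.
The \emph{schedule} $u$ belongs to $U=\{u\in\mathbb Z_+^d:m\cdot u\le k\}$.
The \emph{demand vector} $a$ has entries $a_i=\lambda_i/\mu_i$, and the \emph{load} is $\rho=m\cdot a/k$.

\subsection{Stability Region}

A policy is \emph{stable} if, starting from an empty system,
\[
\limsup_{t\to\infty}\frac1t\int_0^t\E|n(t')|\,dt'<\infty,\qquad |n|=\textstyle\sum_i n_i .
\]
The system stability region is $\C=\{a\ge0:(1+\delta)a\in\conv U\text{ for some }\delta>0\}$; see \cite{msr}.
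We fix $\mu$ and vary $\lambda$.
A policy is \emph{throughput-optimal} if it is stable for every $a\in\C$.
As in \cite{quickswap}, this includes workloads in which some classes have arrival rate zero.
For a boundary point $a^*$, a policy is \emph{stable up to $a^*$} if it is stable at $ra^*$ for all $r<1$ close enough to $1$.

\subsection{Kinks}
\label{sec:kinks}

Let $d=2$.
Each edge of $\conv U$ that is not on an axis lies on a line $w\cdot u=1$ with $w\ge0$.
A class-2 job can always be replaced by a class-1 job, so $w_1\le w_2$.
We call the edge \emph{costly} if $0<w_1<w_2$.
A \emph{kink} is a vertex shared by two costly edges.
When $d>2$, two classes \emph{form a kink} if the system with only those two classes has one.

Let $P\in U$ maximize $u_1+u_2$, with ties broken toward larger $u_2$.
Let $Q\in U$ maximize $u_2$, with ties broken toward larger $u_1$.
The costly edges are exactly the edges between $P$ and $Q$.
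Thus there is no kink if and only if $P=Q$ or $PQ$ is an edge.
For $k=10$ and $m=(2,3)$, the edges $2u_1+3u_2=10$ and $u_1+2u_2=6$ meet at the kink $(2,2)$.

\begin{remark}[An arithmetic test]
Suppose that $g=\gcd(m_1,m_2)$ divides $k$ and that $k\ge2m_1m_2$.
Then $m\cdot u=k$ has at least two solutions in $U$, so it defines a costly edge.
There is a kink exactly when $P$ or $Q$ is off this edge, that is, when
\[
(m_2-m_1)\nmid(k\bmod m_1)\qquad\text{or}\qquad m_1\nmid(k\bmod m_2).
\]
For example, needs $2$ and $5$ form a kink when $k=2048$.
Whenever $m_1\nmid m_2$, there is a kink for every large $k\equiv g\pmod{m_2}$.
\end{remark}

\subsection{General Notation}

We write $\wedge$ for the coordinatewise minimum.
We write $\Lambda$ for an upper bound on the total rate of events, valid for all demand vectors under discussion.
The \emph{net input} of a class is its number of arrivals minus its number of completions.

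Let $\pi$ be a stationary distribution of a chain with bounded total rates $q$.
The flows into and out of any set of states are equal.
Summing over the sets $\{f\le j\}$ gives, for every integer-valued $f$,
\begin{equation}
\sum_{x,y}\pi(x)q(x,y)\,(f(y)-f(x))^+=\sum_{x,y}\pi(x)q(x,y)\,(f(x)-f(y))^+ .
\label{eq:cut}
\end{equation}
No moment condition is needed.
Taking $f=n_i$ gives $\E_\pi[u_i]=a_i$.

\section{Policies}

\subsection{Finite-State Threshold Policies}

A \emph{finite-state threshold (FST) policy} has a threshold $K\ge k$ and a memory $z$ taking finitely many values.
Its \emph{view} is $(n\wedge K,u,z)$.
An \emph{event} is an arrival, a completion, or the ring of an exponential timer whose rate depends only on the view.
After each event, the policy chooses a new $z$ and starts some waiting jobs.
The choice may be random.
Its distribution depends only on the current view and on the event, including the class involved.
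The policy may be designed using $k$, $m$ and $\mu$, but not $\lambda$.

Most Servers First, all three Quickswap policies of \cite{quickswap}, and each fixed nonpreemptive MSR policy are FST policies.
So are the two new policies below.

\subsection{Adaptive Quickswap}

Adaptive Quickswap~\cite{quickswap} has two phases.
\begin{itemize}
\item Working: repeatedly start a waiting job of the largest need that fits.
\item Draining: start nothing until a waiting job of the largest need fits. Then start it and return to the working phase.
\end{itemize}
The \emph{trigger} moves the policy from working to draining.
It fires when some class has a waiting job but none in service, and no class in service has a waiting job.
After each event, the policy starts all the jobs it may and then tests the trigger.

\subsection{Two-Phase Quickswap}

This policy is for $d=2$ and uses the schedules $P$ and $Q$ of Section~\ref{sec:kinks}.
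\begin{itemize}
\item Phase 1: start jobs, class 2 first, subject to $u_1+u_2\le P_1+P_2$ and $u_2\le P_2$.
\item Phase 2: start jobs subject to $u\le Q$.
\end{itemize}
Phase $i$ ends as soon as $n_i<k\le n_{3-i}$.
A new phase starts no job until the jobs in service obey its limits.
The limits of phase 1 are feasible because $m\cdot u=m_1(u_1+u_2)+(m_2-m_1)u_2$.

\subsection{Recency Quickswap}

Call class $i$ \emph{short} if $n_i<k$.
Recency Quickswap remembers an ordering $\sigma=(\sigma_1,\dots,\sigma_d)$ of the classes.
It is specified by a \emph{table} $\phi$ that assigns a schedule to each ordering.
After each event it takes two steps.
\begin{itemize}
\item Move the short classes to the front of $\sigma$. Keep the relative order of the short classes, and that of the others.
\item If $u\le\phi(\sigma)$, start jobs until $u=\phi(\sigma)\wedge n$. Otherwise start nothing.
\end{itemize}
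The policy uses no timers and no randomness, and there are only finitely many tables.

\section{Analysis of Finite-State Threshold Policies}

Our main result is the following barrier.

\begin{theorem}[Kink Barrier]
\label{thm:barrier}
If two classes form a kink, then for every $\mu$ no FST policy is throughput-optimal.
More precisely, set all other arrival rates to zero and let $R$ be the kink.
For every FST policy, one of the two edges at $R$ has the following property: the policy is not stable up to any point $a^*\ne R$ of that edge that is close enough to $R$.
\end{theorem}

For two classes, nothing else stands in the way.

\begin{theorem}[Two-Class Dichotomy]
\label{thm:dichotomy}
Let $d=2$.
A throughput-optimal FST policy exists if and only if there is no kink.
In that case Two-Phase Quickswap is throughput-optimal for every $\mu$.
\end{theorem}

The barrier does not say that either edge is out of reach.
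Each can be reached by a policy designed for it, and this extends to any number of classes.

\begin{theorem}[Local Optimality]
\label{thm:recency}
Let $d\ge2$, and let $F$ be a facet of $\conv U$ on a hyperplane $w\cdot u=1$ with all $w_i>0$.
Let $a^*$ be in the relative interior of $F$.
There are a table $\phi$ and a neighborhood $N$ of $a^*$ such that Recency Quickswap is stable for every $\mu$ and every $a\in N\cap\C$.
\end{theorem}

We prove Theorem~\ref{thm:barrier} in three steps.
First we show that a policy operating near a costly edge almost never changes its schedule.
Next we show that stability on one side of the kink requires a certain commitment to be always possible.
Finally we show that this possibility rules out stability on the other side.
Until Section~\ref{sec:positive}, we fix an FST policy, take $d=2$, and consider only positive demand vectors.

\subsection{Modes}
\label{sec:modes}

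While $n_1,n_2>K$, the pair $(u,z)$ evolves as a finite Markov chain, which we call the \emph{blind chain}.
Its transition graph does not depend on $a$.
A \emph{mode} is a closed communicating class of this graph.
Let $\bar u^D(a)$ be the stationary mean of $u$ in mode $D$.
It is continuous in $a$.
A mode \emph{lies on} an edge if all its schedules do.

The \emph{saturated system} is obtained by setting $n_2=\infty$, and its states are triples $s=(n_1,u,z)$.
The policy still sees class-2 arrivals and completions.
The real system evolves like the saturated one while $n_2>K$.
We say that $s$ \emph{can enter} mode $D$ if the saturated system can go from $s$ to a state with $n_1>K$ and $(u,z)\in D$.

Suppose that the policy is stable at some $a$.
Then a positive recurrent class $\X$ of the real system is reachable from the empty state, since otherwise $|n(t)|\to\infty$ in probability.
The transition graph does not depend on $a$, so $\X$ is a reachable closed class for every $a$.
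It must therefore be positive recurrent at every $a$ at which the policy is stable.
Fix $\X$ and define
\[
\Sat=\{s:\ (s,n_2)\in\X\text{ for infinitely many }n_2\}.
\]
This set is closed under the transitions of the saturated system.

\begin{lemma}
\label{lem:monotone}
Let $F$ be a costly edge.
A transition from $u\in F$ to $u'\in F$ has $u_2'\le u_2$.
In particular, a mode that lies on $F$ has a constant schedule.
\end{lemma}
\begin{proof}
At most one job leaves service in a transition, so $u_1'\ge u_1-1$.
If $u_2'\ge u_2+1$, then $w\cdot u'\ge1+w_2-w_1>1$, which is infeasible.
Hence $u_2$ is constant in a mode on $F$, and on $F$ it determines $u_1$.
\end{proof}

\begin{lemma}
\label{lem:rigid}
Let $F$ be a costly edge on the line $w\cdot u=1$.
Take a sequence of demand vectors $a\to a^*>0$, each with a stationary distribution $\pi$ of the real or the saturated system.
Suppose that $\epsilon=1-\E_\pi[w\cdot u]\to0$. Then:
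\begin{enumerate}
\item[(i)] $\pi(\min(n_1,n_2)\le L)\to0$ for every fixed $L$.
\item[(ii)] Every limit point of the distribution of $(u,z)$ is carried by modes that lie on $F$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $U$ is finite, $\pi(u\notin F)=O(\epsilon)$.
The flow into $\{u\notin F\}$ equals the flow out, so transitions that start or end off $F$ have total rate $O(\epsilon)$.
By Lemma~\ref{lem:monotone}, these include all transitions that raise $u_2$.
By \eqref{eq:cut} with $f=u_2$, transitions that lower $u_2$ also have rate $O(\epsilon)$.
All remaining transitions keep $u$ fixed.
Thus $u$ changes at rate $O(\epsilon)$.

Fix $v\in U$ and a class $i$ that is not saturated.
Choose $\theta\in(0,1)$ with $v_i/\theta\ne a_i^*$.
The function $\theta^{n_i}\ind\{u=v\}$ takes values in $[0,1]$, so its stationary drift is zero.
Changes of $u$ contribute $O(\epsilon)$ to this drift, which leaves
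\[
\mu_i(1-\theta)\,(v_i/\theta-a_i)\,\E_\pi[\theta^{n_i}\ind\{u=v\}]=O(\epsilon).
\]
The coefficient is eventually bounded away from zero.
Hence $\pi(n_i\le L,\,u=v)=O(\epsilon)$, and summing proves (i).

By (i) with $L=K$, the distribution of $(u,z)$ satisfies the balance equations of the blind chain up to $o(1)$.
A limit point is therefore stationary for the blind chain at $a^*$, so it is a mixture of the stationary distributions of modes.
It gives no mass to $\{u\notin F\}$, so each mode in the mixture lies on $F$.
\end{proof}

\subsection{One Side of the Kink Requires a Commitment}

Let $R$ be a kink, and note that $R>0$.
Let $F$ be the edge at $R$ on which $u_1\ge R_1$, and $G$ the edge on which $u_1\le R_1$.
We call a mode $D$ \emph{committed} if $\bar u_1^D(R)<R_1$.
A committed mode cannot lie on $F$.

Suppose that $D$ is not committed.
Then either $\bar u^D_2(R)<R_2$ or $\bar u^D(R)\ge R$.
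In the second case $\bar u^D(R)=R$, because $R$ lies on an edge with a positive normal.
Since $R$ is a vertex, this forces $u=R$ throughout $D$.
By continuity, $R$ has an open neighborhood $N$ such that for all $a\in N$,
\begin{equation}
\bar u_1^D(a)<a_1\ \text{ if $D$ is committed},\qquad
\bar u_2^D(a)\le R_2\ \text{ if $D$ is not committed}.
\label{eq:nbhd}
\end{equation}
We shrink $N$ so that its points are positive and satisfy $|a_1-R_1|<1$.

\begin{lemma}
\label{lem:commit}
Suppose that the policy is stable up to some $a^*\in G\cap N$ with $a^*\ne R$.
Then every $s\in\Sat$ can enter a committed mode.
\end{lemma}
\begin{proof}
Suppose that $s\in\Sat$ cannot, and let $S\subseteq\Sat$ be the set of saturated states reachable from $s$.
Within $S$, the pair $(u,z)$ belongs to a committed mode only when $n_1\le K$.
We have $a_1^*<R_1$ and $a_2^*>R_2$.
Take $a=ra^*$ with $r<1$ so close to $1$ that $a\in N$, $a_2>R_2$, and the policy is stable at $a$.

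Let $Y(t)$ be the net input of class 2 in the saturated system.
By the strong law for martingales, almost surely
\begin{equation}
\frac{Y(t)}t=\mu_2\Big(a_2-\frac1t\int_0^tu_2\Big)+o(1).
\label{eq:net}
\end{equation}
We claim that there is no $s'\in S$ from which $Y(t)\to\infty$ almost surely.
If there were, the event $\{Y\to\infty,\ \inf Y>-M\}$ would have positive probability for some $M$.
Start the real system at $(s',n_2)\in\X$ with $n_2>K+M$.
On that event it follows the saturated system forever and $n_2\to\infty$, contradicting the recurrence of $\X$.

Next we show that $S$ contains a positive recurrent class.
If it does not, the fraction of time spent in the finite set $\{n_1\le K\}$ tends to zero almost surely.
Apply the martingale strong law to the indicator of each pair $(u,z)$.
It shows that every limit point of the empirical distribution of $(u,z)$ is stationary for the blind chain.
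Such a limit point gives no mass to committed modes.
By \eqref{eq:nbhd}, $\limsup t^{-1}\int_0^tu_2\le R_2<a_2$.
Then \eqref{eq:net} contradicts the claim.

Let $\pi$ be the stationary distribution of a positive recurrent class in $S$.
By \eqref{eq:cut}, $\E_\pi[u_1]=a_1$.
The ergodic theorem, \eqref{eq:net} and the claim give $\E_\pi[u_2]\ge a_2$.
Thus $\E_\pi[w\cdot u]\ge r$, where $w\cdot u=1$ is the line of $G$.

Now let $r\uparrow1$ and apply Lemma~\ref{lem:rigid} to $G$.
By (ii), a limit of the distributions of $(u,z)$ is carried by modes on $G$.
By (i), none of these modes is committed.
Each of them therefore has a constant schedule $u\in G$ with $u_1\ge R_1$, which means $u=R$.
So $\E_\pi[u_1]\to R_1$.
This contradicts $\E_\pi[u_1]=ra_1^*\to a_1^*<R_1$.
\end{proof}

\subsection{The Other Side Cannot Afford It}
\label{sec:alarm}

The next lemma applies to any costly edge, and we will use it again in Section~\ref{sec:divisible}.

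\begin{lemma}
\label{lem:alarm}
Let $F$ be a costly edge, and let $a^*\in F$ be positive with $a_1^*$ not an integer.
Let $A$ be the union of the modes $D$ that do not lie on $F$ and have $\bar u_1^D(a^*)<a_1^*$.
Let $B$ be the union of the modes that lie on $F$ and have $u_1>a_1^*$.
If the policy is stable up to $a^*$, then some $s\in\Sat$ with $(u,z)\in B$ cannot enter any mode in $A$.
\end{lemma}
\begin{proof}
Suppose that every such $s$ can.
Let $\pi$ be the stationary distribution on $\X$ at $a=ra^*$, so that $\E_\pi[w\cdot u]=r$.
Let $r\uparrow1$ along a sequence on which the distribution of $(u,z)$ converges.
We also write $A$ and $B$ for the events that $(u,z)$ lies in these sets.

By Lemma~\ref{lem:rigid}, the limit is carried by modes on $F$, so $\pi(A)\to0$.
In the limit, $u_1$ has the noninteger mean $a_1^*$, so it exceeds $a_1^*$ with positive probability.
Hence $\lim\pi(B)>0$.
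We derive contradictory bounds on
\[
J=\E_\pi\big[n_2\,\ind\{B,\ n_1\le K\}\big]\in[0,\infty].
\]

\emph{Lower bound.}
Apply \eqref{eq:cut} to $f=n_2\ind\{B\}$.
From a state in $B$ with $n_1,n_2>K$, the next state is also in $B$.
There $f$ rises at rate $\lambda_2$ and falls at rate $\mu_2u_2$.
Every schedule in $B$ has $u_2<a_2^*$, so $\lambda_2-\mu_2u_2\ge c$ for a constant $c>0$ and all $r$ near $1$.
In the other states of $B$, the expected rate of decrease of $f$ is at most $\Lambda n_2$.
Outside $B$, $f$ cannot decrease. Therefore
\[
c\,\pi\big(B,\ \min(n_1,n_2)>K\big)\le\Lambda J+\Lambda K\,\pi(n_2\le K).
\]
By Lemma~\ref{lem:rigid}(i), $\liminf J>0$.

\emph{Upper bound.}
Only finitely many triples $s=(n_1,u,z)$ have $n_1\le K$ and $(u,z)\in B$.
We show that each contributes $o(1)$ to $J$.
If $s\notin\Sat$, then $n_2$ is bounded in the states of $\X$ with triple $s$, and Lemma~\ref{lem:rigid}(i) suffices.
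So let $s\in\Sat$, and let $D\subseteq A$ be a mode that $s$ can enter.

Consider the blind chain on $D$.
Solving its Poisson equation writes the net input of class 1 as
\[
\mu_1\big(a_1-\bar u_1^D(a)\big)\,t+\text{a bounded term}+\text{a martingale with bounded jumps}.
\]
For $r$ near $1$, the drift is bounded below by a positive constant and the other bounds are uniform.
An exponential supermartingale then gives an integer $M$, independent of $r$, such that this net input stays above $-M$ forever with probability at least $3/4$, from every state of $D$.

Take a shortest path by which $s$ enters $D$, and extend it by $M$ class-1 arrivals.
The resulting path has some length $L$, never returns to $s$, and ends in $D$ with $n_1>K+M$.
The rates of its transitions are bounded below, uniformly in $r$.

Let $x>2(K+L)$.
In the real system, traversals of this path that begin at $(s,n_2=x)$ occur at long-run rate at least $c'\pi(s,x)$.
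Here $c'>0$ does not depend on $x$ or $r$.
By Markov's inequality, with probability at least $3/4$ fewer than $x/2$ events occur in the $x/(8\Lambda)$ time units after a traversal.
So with probability at least $1/2$, both queues stay above $K$ for this whole time.
In that case the system stays in $D$ and does not revisit the triple $s$.
These time intervals are disjoint for different traversals, so
\[
\pi(A)\ge\frac{c'}{16\Lambda}\sum_{x>2(K+L)}x\,\pi(s,x).
\]
The left side tends to zero.
The terms of $J$ with $x\le2(K+L)$ tend to zero by Lemma~\ref{lem:rigid}(i).
Hence $J\to0$, contradicting the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
With the other arrival rates set to zero, the policy is an FST policy for two classes.
Suppose that it is stable up to a point of $G\cap N$ and also up to a point $a^*\in F\cap N$, both different from $R$.
Then $R_1<a_1^*<R_1+1$, so Lemma~\ref{lem:alarm} applies.
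By \eqref{eq:nbhd}, its set $A$ contains every committed mode.
Thus some $s\in\Sat$ cannot enter a committed mode, which contradicts Lemma~\ref{lem:commit}.
A throughput-optimal policy would be stable up to every point of both edges, so no FST policy is throughput-optimal.
\end{proof}

\subsection{What Quickswap Can Achieve}
\label{sec:positive}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
Theorem~\ref{thm:barrier} covers the case of a kink.
For the other case, \ref{app:twophase} proves that Two-Phase Quickswap is stable on all of $\C$.
\end{proof}

For Theorem~\ref{thm:recency}, the danger is that several queues become short together.
The policy would then switch among them at a constant rate, however long the other queues are.
We choose the table so that the classes at the front of $\sigma$ always gain work as a group.

\begin{lemma}
\label{lem:table}
In the setting of Theorem~\ref{thm:recency}, there is a table $\phi$ with values in $F\cap U$ and the following property.
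Let $1\le j<d$, let $\tau$ be a list of $d-j$ distinct classes, and let $I$ be the set of the other $j$ classes.
Then there is a vector $y\ge0$, supported on $I$, with $y\cdot(a^*-\phi(\sigma))>0$ for every ordering $\sigma$ that ends in $\tau$.
\end{lemma}
\begin{proof}
Say that a set $V\subseteq F\cap U$ \emph{raises} $I$ if some convex combination $v$ of its elements has $v_i<a_i^*$ for all $i\in I$.
A set that raises $I$ also raises every subset of $I$.
The set $F\cap U$ raises every $I$ of size $d-1$.
Indeed, since $w>0$ and $a^*$ is relatively interior, we can stay in $F$ while slightly lowering the coordinates in $I$ and increasing the remaining one.

We define $V_\tau$ by induction on the length of $\tau$, starting from $V_\emptyset=F\cap U$.
Let $\tau'$ be $\tau$ without its first entry.
Choose $V_\tau$ to be a minimal subset of $V_{\tau'}$ that raises $I$.
When $|I|=1$, this set has one element and $\tau$ determines $\sigma$.
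We take that element as $\phi(\sigma)$.
Then $\phi(\sigma)\in V_\tau$ whenever $\sigma$ ends in $\tau$.

Consider the zero-sum game in which the maximizer picks $u\in V_\tau$, the minimizer picks $i\in I$, and the payoff is $a_i^*-u_i$.
Its value is positive because $V_\tau$ raises $I$.
By minimality, an optimal strategy of the maximizer uses every element of $V_\tau$.
Let $y$ be an optimal strategy of the minimizer.
By complementary slackness, $y\cdot(a^*-u)$ equals the value of the game for every $u\in V_\tau$.
\end{proof}

\ref{app:recency} completes the proof of Theorem~\ref{thm:recency} by induction on the number of classes at the front of $\sigma$.

\section{Workloads That Destabilize Adaptive Quickswap}
\label{sec:adaptive}

Theorem~\ref{thm:barrier} gives no lower bound on the size of the loss that holds for all policies at once.
For Adaptive Quickswap, the loss can be nearly all of the capacity.

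\subsection{Instability at Vanishing Load}

\begin{theorem}
\label{thm:collapse}
Adaptive Quickswap is stable whenever $\rho<1/k$.
For every $k\ge16$, there is a four-class workload with $a\in\C$ and $\rho<3(\ln k)/k$ on which it is unstable.
\end{theorem}

In the workload, a few long one-server jobs keep a $k$-server job from starting.
Another class repeatedly fires the trigger, after which the policy holds the servers idle for the $k$-server job.
The remaining class is starved.

\begin{proof}
The policy keeps at least one server busy whenever a job is present.
If $\rho<1/k$, then $\sum_im_in_i/\mu_i$ has drift at most $k\rho-1<0$ in every nonempty state.
Its square is then a Lyapunov function that gives stability.

For the example, let $h=\lceil k/2\rceil-1$ and $m=(1,\ k-h,\ k-h+1,\ k)$.
At most one job from classes 2, 3 and 4 runs at a time.
For a large $M$, set
\[
\mu=(1,\ M,\ M^2,\ M^2),\qquad
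a=\Big(\ln k,\ \ \frac2k+\frac{\ln k}h,\ \ \frac1M,\ \ \frac1M\Big).
\]
Thus $\lambda_3=\lambda_4=\mu_2=M$.
For $k\ge16$ and large $M$, we have $a_1/k+a_2+a_3+a_4<1$, so $a\in\C$. Also
\begin{equation}
k\rho\le\Big(1+\frac{k-h}h\Big)\ln k+\frac{2(k-h)}k+\frac{2k}M
\le\frac{16}7\ln k+\frac98+\frac{2k}M<3\ln k .
\label{eq:load}
\end{equation}

Give class 2 an infinite backlog.
Start in the working phase, with one class-2 job in service and no job of another class present.
While a class-2 job is in service, the trigger cannot fire, so the phase is working and $u_1=\min(n_1,h)$.
We bound the long-run fraction of time with $u_2=1$ by splitting on $n_1$.
All bounds hold almost surely.

\emph{Case $n_1=0$.}
Each job stays in the system for at least its size.
So $n_1$ dominates an $M/M/\infty$ queue with offered load $\ln k$, and this case takes a fraction at most $1/k$ of the time.

\emph{Case $n_1\ge h$.}
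Here $u_2=1$ implies $u_1=h$.
The time average of $u_1$ is at most $a_1$, so this case contributes at most $(\ln k)/h$.

\emph{Case $1\le n_1<h$.}
Cut time into \emph{epochs} at class-1 arrivals and completions.
At most $(2\ln k+o(1))t$ epochs begin by time $t$.
Fix an epoch with $1\le n_1<h$, and run a clock only while $u_2=1$.
On this clock, wait for a class-4 arrival, then a class-3 arrival, and then a class-2 completion.

We claim that after these three events, class 2 is not served again in the epoch.
At that point all class-1 jobs are in service, and they block the class-4 job until the epoch ends.
A class-3 job is waiting, and it fits because $u_1\le h-1$.
Class-3 jobs are therefore started one after another, ahead of class 2.
When the last waiting one starts, the classes in service are 1 and 3, and neither has a waiting job.
The trigger fires, and the policy waits for the blocked class-4 job.
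This proves the claim.

Given the past, the time with $u_2=1$ in such an epoch is thus stochastically dominated by a sum of three $\exp(M)$ variables.
By the strong law, this case contributes at most $6(\ln k)/M$.

Taking $M>6k\ln k$, the three contributions sum to less than $a_2$.
So the net input of class 2 tends to infinity almost surely.
For some $x$, it also stays above $-x$ forever with positive probability.
With positive probability, the first $x+k+1$ events in the real system are class-2 arrivals.
From there, with positive probability, the real system follows the system above forever and $n_2\to\infty$.
\end{proof}

For $k=2048$, the cluster size in the trace experiments of \cite{quickswap}, the first bound in \eqref{eq:load} gives $\rho<0.008$ for large $M$.
The workload is constructed and does not come from those traces.

\subsection{Server Needs That Divide $k$}
\label{sec:divisible}

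The four-class experiment of \cite{quickswap} uses $k=15$ and needs $1$, $3$, $5$ and $15$.
Its authors note that Adaptive Quickswap, unlike Static Quickswap, has no throughput guarantee there.
Two of those classes already rule one out.

\begin{theorem}
For $k=15$, $m=(3,5)$ and every $\mu$, Adaptive Quickswap is not throughput-optimal.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:alarm} with $K=16$, the edge $F$ given by $3u_1+5u_2=15$, and $a^*=(4.5,\,0.3)$.
The schedules on $F$ are $(5,0)$ and $(0,3)$.
So $B$ consists of the schedule $(5,0)$ in the working phase.
The schedule $(3,1)$ in the working phase is also a mode, since each completed job is replaced by one of its own class.
It leaves a server idle and has $u_1<4.5$, so it belongs to $A$.

Start the saturated system anywhere in $B$ and let class-1 jobs complete.
Once none is waiting, the trigger fires.
When three remain, a class-2 job starts, and the policy is working with $u=(3,1)$.
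Class-1 arrivals then take $n_1$ above $K$.
Thus every state in $B$ can enter a mode in $A$.
By Lemma~\ref{lem:alarm}, the policy is not stable up to $a^*$.
\end{proof}

\section{Conclusion}

The throughput-optimality of Quickswap cannot be extended to all server needs.
When two classes form a kink, a throughput-optimal nonpreemptive policy needs something that FST policies lack, such as unbounded queue lengths, unbounded memory, or the arrival rates.
For two classes, kinks are the only obstacle.
Adaptive Quickswap loses far more than this barrier requires, because its trigger can starve a class that has a long queue.

Two questions remain.
For three or more classes, we have shown only that the absence of kinks is necessary, using workloads with two active classes.
We do not know the exact condition.
We also have not quantified the unavoidable loss as a function of a policy's memory and threshold.

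\appendix

\section{Stability of Two-Phase Quickswap}
\label{app:twophase}

We use the fluid method of Dai and Meyn~\cite{daimeyn}.
A \emph{fluid limit} $x(t)$ is a subsequential limit of $(n_i(jt)/(j\mu_i))_i$ as $j\to\infty$, with $|n(0)|\le j$.
It is Lipschitz and satisfies $\dot x=a-v$, where $v(t)$ is the limiting average schedule.
At almost every $t$, $x_i(t)=0$ implies $v_i(t)=a_i$.

If all fluid limits vanish at a common time $T$, the policy is stable.
To see this, note that $|n|$ is bounded by its initial value plus a Poisson process, which gives uniform integrability.
So there is $j_*$ such that $\E|n(jT)|^2\le j^2/2$ whenever $|n(0)|\le j$ and $j\ge j_*$.
Divide time into steps, where a step that begins in state $n$ lasts $jT$ with $j=\max(|n|,j_*)$.
The expected area under $|n|$ in this step is $O(j^2)$.
The next value of $j^2$ has mean at most $j^2/2+j_*^2$.
Summing over the $O(t)$ steps that begin before $t$ gives expected area $O(t)$.

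Now suppose that there is no kink and that $a\in\C$.
Near a time at which $x_i>0$, phase $i$ cannot end, so the phase changes at most once.
Near any time at which $x\ne0$, being in phase $i$ implies $n_i\ge k$.
The drain at the start of a phase takes bounded expected time.
In phase 1 with $n_2\ge k$, so does the rise of $u_2$ to $P_2$.
Hence, at almost every $t$ with $x(t)\ne0$, one of the following holds:
\begin{enumerate}
\item[(1)] $v_1+v_2=P_1+P_2$ and $v_2\le P_2$, with $v_2=P_2$ if $x_2>0$;
\item[(2)] $v_2=Q_2$ and $v_1\le Q_1$, with $v_1=Q_1$ if $x_1>0$.
\end{enumerate}
Note that $P_2\le Q_2$ and $Q_1\le P_1$.

If $a_2<P_2$, then $\dot x_2\le a_2-P_2<0$ whenever $x_2>0$.
So $x_2$ reaches zero in bounded time and stays there.
After that $v_2=a_2<Q_2$, which excludes (2).
Thus $\dot x_1=a_1+a_2-P_1-P_2<0$ whenever $x_1>0$.

If $a_1<Q_1$, then $\dot x_1\le a_1-Q_1<0$ whenever $x_1>0$.
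So $x_1$ reaches zero in bounded time and stays there.
After that $v_1=a_1<P_1$, which excludes (1).
Thus $\dot x_2=a_2-Q_2<0$ whenever $x_2>0$.

Otherwise $a_2\ge P_2$ and $a_1\ge Q_1$.
Since $a\in\C$, we have $P\ne Q$, so $PQ$ is a costly edge on a line $w\cdot u=1$.
Now (1) forces $v=P$ and (2) forces $v=Q$, even when a coordinate of $x$ is zero.
Thus $w\cdot\dot x=w\cdot a-1<0$ whenever $x\ne0$.

In all three cases $x$ reaches zero in bounded time and stays there. \qed

\begin{remark}[The role of nonpreemption]
\label{rem:preempt}
Take $k=10$ and $m=(2,3)$, and allow free preemption.
Run $(0,3)\wedge n$ if $n_1<2$, otherwise $(5,0)\wedge n$ if $n_2<2$, and otherwise $(2,2)$.
Consider the maximum of $(2x_1+3x_2)/10$ and $(x_1+2x_2)/6$ at a point $x\ne0$.
If the first term attains it, then $x_1>0$ and only $(5,0)$ and $(2,2)$ are used.
If the second does, then $x_2>0$ and only $(2,2)$ and $(0,3)$ are used.
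For $a\in\C$, the maximum therefore decreases at a rate bounded away from zero.
So with preemption, a memoryless threshold policy is throughput-optimal in this example.
\end{remark}

\section{Proof of Theorem~\ref{thm:recency}}
\label{app:recency}

Take $\phi$ from Lemma~\ref{lem:table}.
Choose $N$ so that every $a\in N$ is positive and satisfies the finitely many inequalities of that lemma in place of $a^*$.
Fix $\mu$ and $a\in N\cap\C$.
Let $L(t)$ be the \emph{lost time}, the time in $[0,t]$ during which $u\ne\phi(\sigma)$.

In a \emph{level-$j$ system}, the last $d-j$ classes of $\sigma$ have infinite backlogs.
They are never short, so they keep their positions.
Let $I$ be the set of the first $j$ classes.
The level-$d$ system is the real one.
Initial states are always taken just after the policy has acted.
We prove the following for $j=0,\dots,d-1$:
\[
(\mathrm H_j)\qquad \E[L(t)]=o(t),\ \text{uniformly over level-$j$ systems and their initial states.}
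\]
At level $0$ the ordering is fixed, and $u=\phi(\sigma)$ forever after one drain.
This proves $(\mathrm H_0)$.

\begin{lemma}
\label{lem:block}
Let $1\le j\le d$ and assume $(\mathrm H_{j-1})$.
For every $\eta>0$ there are $T$ and $M$ such that, in a level-$j$ system, $\E[L(T)]\le\eta T$ from every state with $\max_{i\in I}n_i\ge M$.
\end{lemma}
\begin{proof}
Choose $T_0$ so that $\E[L(T_0)]\le\eta T_0/3$ in all level-$(j-1)$ systems, and let $T=jT_0$.
Take $i\in I$ with $n_i\ge M$, and let $\zeta$ be the first time at which $i$ is short.
Choose $M$ so large that $\Prob(\zeta\le T)\le\eta/3$.

Short classes precede the others, so before $\zeta$ the class in position $j$ is not short.
Call a maximal interval in which this class stays the same a \emph{run}.
During a run, and before $\zeta$, the system evolves as a level-$(j-1)$ system.
A run ends before $\zeta$ only when the class in position $j$ becomes short and moves ahead of $i$.
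That class then stays ahead of $i$ until $\zeta$.
Hence there are at most $j$ runs before $\zeta$.

Cut each run into blocks of length $T_0$, the last of which may be incomplete.
At most $T/T_0+j=2j$ blocks begin before $\min(T,\zeta)$.
Each begins at a stopping time and has conditional expected lost time at most $\eta T_0/3$ before $\zeta$.
Therefore $\E[L(T)]\le2j\eta T_0/3+T\,\Prob(\zeta\le T)\le\eta T$.
\end{proof}

\emph{The induction step.}
Let $1\le j<d$ and assume $(\mathrm H_{j-1})$.
Fix a level-$j$ system, take $y$ from Lemma~\ref{lem:table}, and set $X=\sum_{i\in I}y_in_i/\mu_i$.
The drift of $X$ is $y\cdot(a-u)$.
It is bounded, and it is at least some $\gamma>0$ when $u=\phi(\sigma)$.
Take $\eta$ small, take $T$ and $M$ from Lemma~\ref{lem:block}, and let $b=M\sum_{i\in I}y_i/\mu_i$.
If $X(0)>b$, then the lemma applies and $\E[X(T)-X(0)]\ge\gamma T/2$.

The increment $|X(T)-X(0)|$ is at most a constant times a Poisson variable.
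So there is $\theta>0$ with $\E[e^{-\theta(X(T)-X(0))}]\le1$ whenever $X(0)>b$.
By optional stopping, the sequence $X(lT)$, started at $b+1$ or above, ever returns to $[0,b]$ with probability at most $e^{-\theta}$.
From any state, $X(T)\ge b+1$ with probability at least some $p>0$, since many arrivals may occur with no completion.
Thus the expected number of indices $l$ with $X(lT)\le b$ is at most $1/(p(1-e^{-\theta}))$.
Every other interval $[lT,(l+1)T]$ has conditional expected lost time at most $\eta T$. Hence
\[
\E[L(t)]\le\eta(t+T)+\frac{T}{p(1-e^{-\theta})}.
\]
Since $\eta$ can be arbitrarily small and there are finitely many level-$j$ systems, $(\mathrm H_j)$ follows.

\emph{The real system.}
Let $W=\sum_iw_in_i/\mu_i$.
Every $\phi(\sigma)$ lies on $F$, so the drift of $W$ is $w\cdot a-1<0$ when $u=\phi(\sigma)$.
At other times it is at most $w\cdot a$.
Apply Lemma~\ref{lem:block} with $j=d$ and $\eta=(1-w\cdot a)/2$.
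Outside a finite set of states, $\E[W(T)-W(0)]\le-\eta T$.
The increments have bounded second moments, so for some constant $C$ and every initial state,
\[
\E[W(T)^2-W(0)^2]\le-2\eta T\,W(0)+C .
\]
Summing over consecutive intervals of length $T$ bounds the time average of $\E[W]$.
Since $w>0$, the policy is stable. \qed

\end{document}
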